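# Benaloh Challenge without Dispute Resolution: Asymptotically Optimal Audits for Sequential Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Benaloh challenge, a voter may open an encrypted ballot instead of casting it, and thus catch a cheating device. Culnane and Teague, and later Jamroga, analyzed the mechanism as a game in which the attacker is punished when caught. However, the voter typically cannot prove what she entered. The authority then cannot tell true complaints from false ones, has nobody to punish, and seems to have no remedy but a rerun.

We show that neither punishment nor a rerun is needed, provided that voters come one at a time, audit with a posted probability, and vote through another channel if they complain. One adversary controls all the devices and can fabricate complaints. Still, the fraction of stolen votes can be kept at most $\mu$ with probability $1-\delta$. In a large election with at most $f$ complaints, this takes $O((f+\ln(1/\delta))/\mu)$ audits in expectation, with no advance knowledge of $f$. We also find the optimal constant. Our benchmark is an authority that is told $f\le\mu N$, where $N$ is the number of voters, and may annul the election if more complaints arrive. When $\mu,\delta\to0$ and $\mu N/\ln(1/\delta)\to\infty$, the best competitive ratio against this benchmark tends to $e/(e-1)\approx1.58$.

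## 1 Introduction

*Benaloh challenge* [2,3] lets a voter test the device that encrypts her vote. The device commits to a ciphertext, and only then learns whether the voter will cast it or have it opened. A device that alters votes must therefore risk being noticed.

How often should the voter audit? Culnane and Teague [5] posed the question as a game between one voter and one device, and were skeptical about the existence of usable rational strategies. Jamroga [7] showed that simple ones do exist. His advice depends on the attacker's payoffs, and it is cheap because getting caught is assumed to hurt much more than stealing a vote helps. He left three issues open: unknown payoffs, attackers who control many devices, and the justification of the high penalty.

The last issue is the most serious. A voter who sees a wrong encryption knows that she was cheated, but nobody else does. To the authority, she looks just like a voter who has made a mistake or is lying. Suppose that the authority tolerates $f$ complaints and orders a rerun beyond that. If $f$ is small, a handful of liars can void the election. If $f$ is large, the voters must audit heavily even when nobody attacks.

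In this paper, we show a way out. The authority does not judge complaints and never annuls the election. It only uses the complaints to set the audit probability for later voters. We assume that $N$ voters come one at a time and follow the posted probability, and that those who complain vote through another channel. We call a policy *safe* if no adversary, whatever its payoffs, steals more than $m=\mu N$ votes with probability above $\delta$. Let $L=\ln(1/\delta)$.

First, we observe that safe advice fixed before the election needs $\Omega(N/\mu)$ audits for $\mu,\delta\le 1/4$, even if nobody attacks. Secondly, we give a simple safe rule that, for $m\ge L$, needs $O((1+L+f)/\mu)$ audits in expectation when there are at most $f$ complaints. Thirdly, we solve the problem asymptotically, for $\mu,\delta\to0$ and $m/L\to\infty$:

- We determine the cost of the best policy that is told $f\le m$ and may give up after more than $f$ complaints.
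- We construct one safe policy that is within a factor $e/(e-1)+o(1)$ of that cost for all $f\le m$ at once.
- We prove that no safe policy achieves a smaller constant, even if the voters coordinate in secret and nobody lies.

More generally, a safe policy can pay about $\alpha L/\mu$ audits in a quiet election and about $K/\mu$ audits per complaint under heavy attack if and only if $K>1$ and $\alpha\ge K\ln\frac{K}{K-1}$.

**Related work.** Cryptographic analyses of voter-initiated audits, such as [10], bound the probability that manipulation goes *unnoticed*. We bound the manipulation itself, noticed or not. In the recursive inspection games of [16], as in [5,7], the play stops at the first detection. Some systems provide evidence that settles disputes [8,14], whereas we assume none. For ballot-marking devices, the lack of evidence and of remedies has been stressed in [1,15]. Wallach [18] suggested sending more trusted auditors when many ballots are spoiled, with emergency procedures such as a rerun as the final response.

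The closest mathematical precedent is continuous sampling inspection, introduced by Dodge [6]. Wald and Wolfowitz [17] and Lieberman [11] bounded the long-run fraction of missed defects for arbitrary production processes. Charging each detected fault for the undetected ones that it represents, and inspecting more when the charges grow, is the idea of [17]. We add a finite-horizon, high-confidence version with optimal cost, and the matching lower bound. Our optimal policy uses the method of mixtures [13,4]; related betting arguments appear in post-election audits [19]. The constant $e/(e-1)$ and the curve $K\ln\frac K{K-1}$ are also known from randomized ski rental [9,12,20], but we use no reduction to or from that problem.

## 2 Benaloh Games and Benaloh Elections

We recall the game for one voter, and then put many such games in a row.

### 2.1 One Voter

A *session* proceeds in rounds [5,7]. In each round, the device produces a truthful or a fake encryption. Simultaneously, the voter decides to cast or to audit. The outcomes are as follows.

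| | truthful | fake |
|---|---|---|
| **cast** | the vote is cast as intended | the vote is *stolen* |
| **audit** | the next round begins | the voter *complains* |

Casting or complaining ends the session. In [5,7], the device gains $\mathit{Succ}_D$ for a stolen vote and loses $\mathit{Fail}_D$ when caught. We make no assumptions about such payoffs.

### 2.2 A Whole Election

A *Benaloh election* consists of $N$ consecutive sessions. One adversary controls all the devices. Before any round, it may also end the current session with a *false complaint*, which looks exactly like a true one. This models lying and mistaken voters. A voter who complains votes through another channel, say on paper, and her vote is not stolen.

The *history* lists the cast/audit decisions and the complaints so far. A *policy* determines the voter's decision in each round from the history and a random seed. The adversary knows the policy and the history, but not the seed, and may randomize. We consider only policies whose sessions end almost surely against every adversary. Note that a policy may correlate the voters in any way.

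Let $S$, $F$ and $A$ be the total numbers of stolen votes, complaints and audits. We fix an integer tolerance $1\le m<N$ and a risk limit $\delta\in(0,1)$, and write
$$\mu=m/N,\qquad L=\ln(1/\delta).$$

**Definition 1.** A policy is *safe* if $\Pr[S>m]\le\delta$ against every adversary.

**Definition 2.** The *cost* of a policy at $f$ complaints, written $\mathrm{cost}(f)$, is the supremum of $\mathbb E[A]$ over the adversaries for which $F\le f$ almost surely.

Safety puts no limit on the number of complaints. The value $\mathrm{cost}(0)$ is the cost of a quiet election.

Our asymptotic statements refer to an arbitrary sequence of elections in which
$$\delta\to0,\qquad \mu\to0,\qquad m/L\to\infty. \tag{$*$}$$

**Discussion.** Some other channel is indispensable, since a device that fakes every ballot lets nobody vote correctly. Here it serves only the $F$ complainants. As in [5,7], the device cannot tell from the voter's input whether she is going to audit. The complaints must be logged faithfully, and the advice must reach the voters independently of their devices.

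The policies that we construct look only at which sessions ended in a complaint. Thus, clean audits need not be reported. Moreover, a corrupt voter who ignores the advice affects later voters only by complaining or not, which the model already allows.

### 2.3 Can Fixed Advice Be Safe?

Call a policy *oblivious* if the rounds $n_1,\dots,n_N$ in which the voters intend to cast are drawn before the election, from any joint distribution. This covers every way of giving the strategies of [5,7] to the voters in advance. All proofs are in Appendix A.

**Proposition 1.** *If $\mu,\delta\le1/4$, then every safe oblivious policy has* $\mathrm{cost}(0)\ge\frac N4\lfloor\frac1{4\mu}\rfloor$.

**Example 1.** Let $N=10^6$, $m=10^4$ and $\delta=0.01$. Safe oblivious advice requires at least 6.25 million audits in expectation when nobody attacks.

## 3 Intermezzo: A Little Probability

Our costs are expressed through the rate function of the Poisson distribution. For $x\ge f\ge0$, let
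$$I(x,f)=x-f-f\ln(x/f),$$
with $I(x,0)=x$. As a function of $x\ge f$, it is convex and increases from $0$ to $\infty$. For $y>0$, let $\beta(f,y)$ be the solution $x>f$ of $I(x,f)=y$. Informally, it is the mean that a Poisson variable needs in order to exceed $f$ with probability about $1-e^{-y}$.

**Lemma 1.**

1. $I(x,f)=\sup_{0\le\theta<1}\,[\theta x+f\ln(1-\theta)]$, *and $\beta$ is nondecreasing in both arguments.*
2. $f+y\le\beta(f,y)\le(\sqrt f+\sqrt y)^2$.
3. $\beta(f,cy)\le c\,\beta(f,y)$ *for* $c\ge1$.

We also use two standard facts about medians. A binomial variable is at least the integer part of its mean with probability at least $1/2$. A Poisson variable with integer mean is at most its mean with probability at least $1/2$.

## 4 Benaloh According to a Bookkeeper

A complaint may be false, but the authority can afford to treat it as a sign of some theft. The more the voters were auditing at the time, the less theft it indicates.

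### 4.1 Putting a Price on Complaints

**Definition 3.** A *ledger policy* computes, before session $i$, numbers $\eta_i>0$ and $\theta_i\in(0,1)$ that depend only on which earlier sessions ended in a complaint. It sets the *odds* $b_i$ and the *price* $c_i$ to
$$b_i=\frac{e^{\eta_i}-1}{\theta_i},\qquad c_i=\frac{-\ln(1-\theta_i)}{\eta_i}.$$
In each round, voter $i$ audits with probability $b_i/(1+b_i)$, using a fresh private coin.

We write $Q_t$ for the sum of the prices of those sessions $i\le t$ that ended in a complaint. The *load* of the policy is $\Lambda=\sum_{i=1}^N b_i$.

Each voter plays a Bernoulli strategy and needs to know a single number. The next lemma says that the prices account for all the theft, up to a reserve.

**Lemma 2.** *Every ledger policy satisfies $\mathbb E[A]\le\mathbb E[\Lambda]$. Suppose moreover that always $\eta_1\ge\dots\ge\eta_N$, with values in a fixed set of $J$ numbers. Then, against every adversary,*
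$$\Pr\left[S\ge Q_N+\frac{L+\ln J}{\eta_N}\right]\le\delta .$$

### 4.2 A Simple Safe Policy

The *halving policy* keeps a credit $C$, initially $m/3$, and uses the constant $\eta_i=\eta=3L/m$. It proceeds as follows:

1. Before each session, add $\mu/3$ to $C$.
2. Set $\theta_i=1-e^{-\eta C/2}$, so that the price of the session is $C/2$.
3. If the voter complains, halve $C$.

**Theorem 1.** *For all $N$, $m$ and $\delta$, the halving policy is safe. In every run, its load satisfies*
$$\Lambda\le\frac{e^\eta-1}{\eta}\cdot\frac{3L+(6\ln2)(F+1)}{\mu}.$$

**Example 2.** In the election of Example 1, the first voter audits with probability about $0.15\%$, and $\mathrm{cost}(f)\le1800+417f$. With a hundred complaints, true or false, fewer than 44,000 audits are expected among a million voters.

**Limiting the number of rounds.** A burst of complaints can push the audit probability close to 1. We may cap every session at $n_{max}$ rounds, provided that a voter who has audited in all of them leaves for the other channel without complaining. Nothing is stolen or charged in such a session, so the proof of Lemma 2 is unchanged. By Markov's inequality, the expected number of these voters is at most $\mathbb E[\Lambda]/n_{max}$.

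**Inattentive voters.** Suppose that, whatever the past, an audited fake is noticed with probability at least $d$, and otherwise the session continues. Dividing the odds by $d$ preserves Lemma 2, as noted at the end of its proof. The load grows by the factor $1/d$.

## 5 Benaloh According to a Clairvoyant

Is the cost in Theorem 1 necessary? We compare safe policies with an authority that has two advantages: it is told how many complaints to expect, and it may annul the election if there are more.

### 5.1 What If the Number of Complaints Were Known?

**Definition 4.** A policy is *$f$-safe* if $\Pr[S>m\text{ and }F\le f]\le\delta$ against every adversary. We write $\mathrm{OPT}(f)$ for the infimum of $\mathrm{cost}(f)$ over the $f$-safe policies.

A safe policy is $f$-safe for every $f$, so its cost is never below $\mathrm{OPT}(f)$.

**Theorem 2.** *Under $(*)$, uniformly over the integers $0\le f\le m$,*
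$$\mathrm{OPT}(f)=(1+o(1))\,\frac{\beta(f,L)}{\mu}.$$

Thus, even the clairvoyant pays about $L/\mu$ audits for $f=0$, and about $1/\mu$ per complaint for $f\gg L$. At $f=m$ this is already one audit per voter, and we stop the comparison there. By Lemma 1, the halving policy is within a constant factor of $\mathrm{OPT}$. We now look for the best factor.

### 5.2 Betting on the Absence of Complaints

The halving policy splits the tolerance into fixed parts, one reserved for unseen theft and one for paying the prices. It is better to let unspent credit enlarge the reserve, and to adapt the prices to the observed rate of complaints.

Fix a constant $K>1$, and let
$$\ell=\ln\frac K{K-1},\qquad \kappa=\frac\mu K,\qquad J=\lceil\sqrt L\,\rceil,\qquad M=L+\ln(2J).$$
Define the levels $R_j=m\,e^{-\ell(1-j/J)}$ for $j=0,\dots,J$. The *balance* after $t$ sessions is
$$Z_t=R_0+\kappa t-Q_t .$$
Since $R_0+\kappa N=m$, the tolerance is released gradually as the voters arrive. Session $i$ belongs to *phase* $j$ if $j$ is the largest index in $\{0,\dots,J-1\}$ with $R_j\le\max_{0\le t<i}Z_t$. Finally, let
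$$W(x,g)=1+\int_0^1e^{ux}(1-u)^g\,du .$$
One can read $W$ as the wealth of a gambler who bets against complaints, spreading her money over all stakes $u$ and keeping one unit aside.

The *betting policy* has two counters $(x,g)$, reset to $(0,0)$ whenever a phase begins. For a session $i$ in phase $j$, it proceeds as follows:

1. Set $\eta_i=M/R_j$.
2. Increase $x$ so that $\ln W(x,g)$ grows by $\eta_i\kappa$.
3. Set $\theta_i=1-W(x,g+1)/W(x,g)$, and run the session.
4. If the voter complains, increase $g$ by one.

This is a well-defined ledger policy, because $W$ is continuous, increasing and unbounded in $x$, and strictly decreasing in $g$.

**Theorem 3.** *For every fixed $K>1$, the betting policy is safe. Under $(*)$, its load satisfies*
$$\Lambda\le(1+o(1))\,\frac K\mu\,\beta(F,\ell L)$$
*in every run, where the $o(1)$ term does not depend on the run or on the adversary. Consequently, $\mathrm{cost}(f)\le(1+o(1))\frac K\mu\beta(f,\ell L)$, uniformly in $f\ge 0$.*

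For $K=e/(e-1)$ we have $\ell=1$. The bound is then $K$ times the clairvoyant's cost along the whole curve of Theorem 2.

### 5.3 The Betting Policy Is Good, but Can Anyone Do Better?

The betting policy costs at most about $K\ell\cdot L/\mu$ in a quiet election, and about $K/\mu$ per complaint when $f\gg L$. The next theorem shows that neither number can be lowered without raising the other.

**Theorem 4.** *Let $\alpha,K>0$ be constants. Suppose that, under $(*)$, there are safe policies and integers $1\le f\le m$, both depending on the election, such that*
$$\mathrm{cost}(0)\le(\alpha+o(1))\frac L\mu\qquad\text{and}\qquad \mathrm{cost}(f)\le(K+o(1))\frac f\mu .$$
*Then $K>1$ and $\alpha\ge K\ln\frac K{K-1}$. This holds even if false complaints are excluded from the model.*

The intuition is as follows. A policy that spends only $K/\mu$ audits per complaint cannot stop an adversary who steadily fakes slightly less than a fraction $\mu/K$ of the ballots. When a fraction $r$ of the voters is still to come, about $rm/K$ votes are exposed in this way. So the policy must already now prevent the unnoticed theft of the remaining $(1-r/K)m$ votes. That takes about $L/((1-r/K)m)$ audits per voter. Integrating over $r$ gives the bound.

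We can now state the main result. Let
$$\rho=\inf_{\text{safe policies}}\ \max_{0\le f\le m}\ \frac{\mathrm{cost}(f)}{\mathrm{OPT}(f)}$$
be the best competitive ratio.

**Theorem 5.** *The following hold for Benaloh elections under $(*)$.*

1. *For constants $\alpha,K>0$, safe policies with $\mathrm{cost}(0)\le(\alpha+o(1))L/\mu$ and $\mathrm{cost}(m)\le(K+o(1))m/\mu$ exist if and only if $K>1$ and $\alpha\ge K\ln\frac K{K-1}$.*
2. *$\rho\to e/(e-1)$. The betting policy with $K=e/(e-1)$ attains this limit.*

## 6 Conclusions, or What Should the Authority Do?

Earlier game-theoretic analyses treat Benaloh challenge as a deterrent. We have shown that, with sequential voters and a fallback channel for complainants, it can also limit theft by an attacker who cannot be deterred. The guarantee needs no penalty and no knowledge of the attacker's payoffs, and it holds when all the devices collude. Within the model, the lessons are these:

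1. Record the complaints and let the complainants vote another way. There is no need to decide who is telling the truth.
2. Post an audit probability that rises after complaints and falls in their absence. Fixed advice is far more expensive.
3. Do not fix a number of complaints that triggers a rerun. Asymptotically, doing without one costs at most about 58% more audits than knowing the right number $f\le m$.

**Discussion and future work.** The constant $e/(e-1)$ is a limit, and we do not claim that it is reached at risk levels such as $\delta=0.01$. There, Theorem 1 gives an explicit bound. The tolerance $m$ must be chosen before the margin of victory is known. Complaints also remain a nuisance, since each can cost on the order of $1/\mu$ audits. By Theorem 2, this is unavoidable when there are many of them.

Two assumptions deserve further study. Real sessions overlap, so complaints arrive with a delay. Moreover, we assume that honest voters follow the advice, and we do not claim that this is an equilibrium for selfish voters. Voters whom the device can recognize as never auditing are not protected.

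## A Formal Proofs

### A.1 Proofs of Sections 2 and 3

**Proof of Proposition 1.** Let $k=\lfloor1/(4\mu)\rfloor\ge1$, and suppose that $\mathrm{cost}(0)<Nk/4$. Against truthful devices, $A=\sum_i(n_i-1)$. By Markov's inequality, this sum is below $Nk/2$ with probability greater than $1/2$. In that event, more than $N/2$ voters have $n_i\le k$.

Let the adversary fake in just one round of each session, chosen uniformly and independently from $\{1,\dots,k\}$. Given any $n_1,\dots,n_N$ in the above event, $S$ is binomial with mean greater than $N/(2k)\ge2m$. So $S\ge2m$ with conditional probability at least $1/2$. Hence $\Pr[S>m]>1/4\ge\delta$, and the policy is not safe. ∎

**Proof of Lemma 1.**

*Ad 1.* For $f>0$, the concave function $\theta x+f\ln(1-\theta)$ is maximal at $\theta=1-f/x$, where it equals $I(x,f)$. For $f=0$, let $\theta\to1$. The formula shows that $I$ is nonincreasing in $f$. Since $I$ increases in $x$, the monotonicity of $\beta$ follows.

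*Ad 2.* Clearly $I(x,f)\le x-f$. From $\ln s\le2(\sqrt s-1)$ we get $I(x,f)\ge(\sqrt x-\sqrt f)^2$. Now substitute $x=\beta(f,y)$.

*Ad 3.* Let $\beta=\beta(f,y)$. By convexity and $I(f,f)=0$, we have $I(f+c(\beta-f),f)\ge cy$. Thus $\beta(f,cy)\le f+c(\beta-f)\le c\beta$. ∎

### A.2 Proofs of Section 4 (Benaloh According to a Bookkeeper)

**Proof of Lemma 2.** The number of audits in session $i$ is at most the number of coin tosses that say "audit" before the first one that says "cast." Given the past, the latter has mean $b_i$. So $\mathbb E[A]\le\mathbb E[\Lambda]$.

For the second claim, track the number of stolen votes minus the sum of the prices charged so far. Call this $Y$, and let $\Delta$ be its change in one move. A truthful round or a false complaint gives $\Delta\le0$. In a round of session $i$ with a fake ballot, $\Delta=1$ with probability $1/(1+b_i)$, and $\Delta=-c_i$ otherwise. Therefore, given the past and the adversary's move,
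$$\mathbb E[e^{\eta_i\Delta}]=\frac{e^{\eta_i}+b_i(1-\theta_i)}{1+b_i}=1. \tag{1}$$
By Jensen's inequality, $\mathbb E[e^{\eta\Delta}]\le1$ for every $0<\eta\le\eta_i$.

Fix one of the $J$ values $\eta$, and stop the process $e^{\eta Y}$ just before the first session with $\eta_i<\eta$. The stopped process is a nonnegative supermartingale starting at 1, so its final value has expectation at most 1. If $\eta_N=\eta$, it is never stopped, and its final value is $e^{\eta(S-Q_N)}$. Markov's inequality gives
$$\Pr[\eta_N=\eta\ \text{ and }\ \eta(S-Q_N)\ge L+\ln J]\le\delta/J .$$
Summing over the $J$ values proves the claim.

For inattentive voters who use the odds $b_i/d$, the expectation in (1) is at most
$$\frac{e^{\eta_i}+(b_i/d)(1-d\theta_i)}{1+b_i/d}=1,$$
and the same argument applies. ∎

**Proof of Theorem 1.** Each complaint lowers the credit by exactly its price, and the credit stays positive. Thus $Q_N\le m/3+N\mu/3=2m/3$. Since $L/\eta=m/3$, Lemma 2 with $J=1$ shows that the policy is safe.

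Let $\gamma=(e^\eta-1)/\eta$, and let $C_i$ be the credit after step 1 of session $i$. From $1/(1-e^{-y})\le1+1/y$ we get
$$b_i\le\gamma\,(\eta+2/C_i).$$
Step 1 raises $\ln C$ by at least $\mu/(3C_i)$, and each complaint lowers it by $\ln2$. The credit starts at $m/3$ and ends at most at $2m/3$. Hence
$$\sum_i\frac{\mu}{3C_i}\le(F+1)\ln2 .$$
Together with $N\eta=3L/\mu$, this gives the bound on $\Lambda$. ∎

### A.3 Proofs of Section 5 (Benaloh According to a Clairvoyant)

Both lower bounds use the same kind of adversary. Call an adversary *noisy* if it makes no false complaints and, in every round, fakes with a probability $q$ determined by the history, using a fresh coin. Let $\widehat S$ be the sum of these probabilities over the rounds in which a ballot was cast. Note that $\widehat S$ is a function of the history.

**Lemma 3.** *Fix a policy and a noisy adversary.*

1. *The probability that the election begins with a finite history $h$ is a number $\pi(h)$, which does not depend on the adversary, times one factor for each audit in $h$. The factor is $q$ if the audit led to a complaint and $1-q$ otherwise, where $q$ is the faking probability in that round.*
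2. *Let $0<\varepsilon\le1$ and $m\ge4/\varepsilon^2$. If $G$ is a set of complete histories on which $\widehat S\ge(1+\varepsilon)m$, then $\Pr[G\text{ and }S>m]\ge\frac12\Pr[G]$.*

*Proof.* Let $\pi(h)$ be the probability that the policy's seed produces every decision in $h$ when given the preceding part of $h$. Specify, in addition to $h$, which of its cast ballots are fake. The probability of this joint outcome is $\pi(h)$ times a factor $q$ or $1-q$ for every round. Summing over the cast ballots gives point 1.

The same product shows that, given a complete history, the cast ballots are fake independently, with their respective probabilities. So $S$ has conditional mean $\widehat S$ and conditional variance at most $\widehat S$. On $G$, Chebyshev's inequality bounds the conditional probability of $S\le m$ by
$$\frac{\widehat S}{(\widehat S-m)^2}\le\frac{1+\varepsilon}{\varepsilon^2m}\le\frac12 .$$
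This proves point 2. ∎

**Proof of Theorem 2.**

*Upper bound.* Let $1\le f\le m$ and $x=\beta(f,L)$. Take the ledger policy with the constants $\theta=1-f/x$ and $\eta=(x-f)/m$. If $F\le f$, then
$$Q_N+\frac L\eta\le\frac{f\ln(x/f)+L}{\eta}=\frac{x-f}\eta=m .$$
By Lemma 2, the policy is $f$-safe. Its load is $\frac{e^\eta-1}\eta\cdot\frac x\mu$. By Lemma 1, $\eta\le(2\sqrt{mL}+L)/m\to0$, which gives the bound uniformly in $f\ge1$. For $f=0$, use the policy for $f=1$, and note that $\beta(1,L)=(1+o(1))L$ and $\beta(0,L)=L$.

*Lower bound.* Fix $\varepsilon\in(0,1)$, and put
$$\nu=(1+2\varepsilon)\mu,\qquad x=(1-\varepsilon)\beta(f,L),\qquad B=\left\lfloor\frac{x}{-\ln(1-\nu)}\right\rfloor .$$
Suppose that an $f$-safe policy has $\mathrm{cost}(f)\le(1-\varepsilon)B$. We derive a contradiction for all elections far enough along the sequence, uniformly in $f$.

For a set $U$ of positive integers, let $D_U$ be the adversary that fakes exactly when the number of audits so far, plus one, belongs to $U$. Against $D_U$, the $k$-th audit leads to a complaint if and only if $k\in U$. If $|U|\le f$, then $F\le f$, and Markov's inequality gives $\Pr[A\le B]\ge\varepsilon$.

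For a given seed, the runs against $D_U$ and $D_{U\cap\{1,\dots,B\}}$ have the same history until the $(B+1)$-st audit is requested. Thus, whenever $|U\cap\{1,\dots,B\}|\le f$, we have $\Pr[A\le B\text{ and }F\le f]\ge\varepsilon$ against $D_U$.

Now consider the noisy adversary that always fakes with probability $\nu$. By Lemma 3(1), the history is distributed as against $D_U$, where $U$ contains each integer independently with probability $\nu$. Hence
$$\Pr[F\le f]\ \ge\ \varepsilon\Pr[\mathrm{Bin}(B,\nu)\le f]\ \ge\ \varepsilon\Pr[\mathrm{Poi}(x)\le f]. \tag{2}$$
The second inequality holds because a Bernoulli variable with mean $\nu$ is stochastically dominated by a Poisson variable with mean $-\ln(1-\nu)$.

If $x\le f$, the last probability in (2) is at least $1/2$. If $x>f$, then $f<(1-\varepsilon)(\sqrt f+\sqrt L)^2$, so $f=O(L)$ with a constant that depends only on $\varepsilon$. Moreover, by convexity,
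$$I(x,f)\le L\,\frac{x-f}{\beta(f,L)-f}\le(1-\varepsilon)L .$$
Using $f!\le e\sqrt{f+1}\,(f/e)^f$, we get
$$\Pr[\mathrm{Poi}(x)=f]\ge\frac{e^{-I(x,f)}}{e\sqrt{f+1}}\ge\delta\cdot\frac{e^{\varepsilon L}}{O(\sqrt L)} .$$
In both cases, $\Pr[F\le f]>2\delta$ eventually.

When $F\le f\le m$, we have $\widehat S\ge\nu(N-m)$, which is eventually at least $(1+\varepsilon)m$. By Lemma 3(2), $\Pr[S>m\text{ and }F\le f]>\delta$, a contradiction. Therefore
$$\mathrm{OPT}(f)\ge(1-\varepsilon)B=(1-o(1))\,\frac{(1-\varepsilon)^2}{1+2\varepsilon}\cdot\frac{\beta(f,L)}\mu .$$
Since $\varepsilon$ was arbitrary, the theorem follows. ∎

**Proof of Theorem 3.**

*Step 1: the wealth tracks the balance.* Suppose that phase $j$ begins with session $s+1$, and write $\eta=M/R_j$. Then $Z_s\ge R_j$. Indeed, either $s=j=0$, or the running maximum of the balance has first reached $R_j$ at time $s$.

Each session of the phase adds $\kappa$ to the balance and $\eta\kappa$ to $\ln W$. A complaint subtracts $c_i$ from the balance and $-\ln(1-\theta_i)=\eta c_i$ from $\ln W$. Since $W(0,0)=2$, after every session $t$ of the phase we have
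$$\ln W(x,g)=\ln2+\eta\,(Z_t-Z_s). \tag{3}$$

*Step 2: safety.* As $W\ge1$, equation (3) gives
$$\eta Z_t\ge\eta R_j-\ln2=L+\ln J .$$
For $t=N$ we have $Z_N=m-Q_N$, so $Q_N+(L+\ln J)/\eta_N\le m$. The phase index never decreases. Hence the $\eta_i$ are nonincreasing, with values in a fixed set of $J$ numbers. By Lemma 2, the policy is safe.

*Step 3: the counter $x$ measures the load.* The function $\ln W(x,g)$ is convex in $x$, since $W$ is a positive mixture of exponentials. Its derivative is
$$\frac{\int_0^1u\,e^{ux}(1-u)^g\,du}{W(x,g)}=1-\frac{W(x,g+1)}{W(x,g)} .$$
Suppose that session $i$ moves the counter from $x$ to $x'$. Then $\theta_i$ is the derivative at $x'$, so $\eta_i\kappa\le\theta_i(x'-x)$ by convexity.

Let $\gamma=(e^{\eta_1}-1)/\eta_1$. Under $(*)$ we have $\eta_1=M/R_0\to0$, so $\gamma\to1$. Since $\eta_i\le\eta_1$,
$$b_i\le\gamma\,\eta_i/\theta_i\le\gamma\,(x'-x)/\kappa .$$
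Let $(x_j,g_j)$ be the counters at the end of phase $j$, or $(0,0)$ if the phase is empty. Put $X=\sum_jx_j$. Then
$$\Lambda\le\gamma X/\kappa\qquad\text{and}\qquad F=\sum_jg_j. \tag{4}$$

*Step 4: the wealth stays small.* If $t$ is the last session of phase $j$, then $Z_{t-1}\le R_{j+1}$. For $j<J-1$ this follows from the definition of phases. For $j=J-1$ it holds because the balance never exceeds $m=R_J$. So $Z_t\le R_{j+1}+\kappa$, and (3) yields
$$\ln W(x_j,g_j)\le\ln2+M(e^{\ell/J}-1)+\eta_1\kappa. \tag{5}$$
This is also true for empty phases.

*Step 5: small wealth forces small $X$.* For every $\theta\in[0,1)$,
$$x\,(W(x,g)-1)\ \ge\ (1-\theta)^g\int_0^\theta xe^{ux}\,du\ \ge\ e^{\theta x}(1-\theta)^g-1 .$$
Therefore $e^{\theta x}(1-\theta)^g\le(1+x)W(x,g)$. Take logarithms and sum over the $J$ phases. By (5) and the inequality $\ln(1+x)\le\ln J+x/J$, we obtain
$$\theta X+F\ln(1-\theta)\le T+X/J, \tag{6}$$
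where
$$T=JM(e^{\ell/J}-1)+J\big(\ln(2J)+\eta_1\kappa\big)=(1+o(1))\,\ell L .$$

Let $\beta=\beta(F,T)$, and suppose that $X=\sigma\beta$ with $\sigma>1$. By (6) and Lemma 1(1), $I(X,F)\le T+\sigma\beta/J$. On the other hand, $F\le\beta$ implies
$$I(X,F)=T+(\sigma-1)\beta-F\ln\sigma\ \ge\ T+\beta(\sigma-1-\ln\sigma)\ \ge\ T+\beta(\sqrt\sigma-1)^2 .$$
So $(\sqrt\sigma-1)^2\le\sigma/J$, that is, $\sigma\le(1-J^{-1/2})^{-2}$. In every run, then,
$$X\le(1-J^{-1/2})^{-2}\,\beta(F,T)\le(1+o(1))\,\beta(F,\ell L),$$
where the last step uses Lemma 1(3). Together with (4), this bounds the load. The bound on the cost follows from Lemma 2 and the monotonicity of $\beta$. ∎

**Proof of Theorem 4.** Fix an integer $n\ge2$, and let $w=\lfloor N/n\rfloor$. For $j=1,\dots,n-1$, *window* $j$ consists of the sessions $(j-1)w+1,\dots,jw$. The *quiet run* is the election against truthful devices, with no complaints. Let $A_j$ be the number of audits in window $j$ of the quiet run, and put $a_j=n\mu\,\mathbb E[A_j]/L$. By assumption,
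$$\frac1n\sum_{j=1}^{n-1}a_j\le\alpha+o(1). \tag{7}$$

Fix $j$, and let $r=1-j/n$. At least $rN$ voters come after window $j$. Fix also $\varepsilon=1/k$ for an integer $k\ge2$. The quantities $n$, $j$ and $\varepsilon$ stay constant along the sequence $(*)$.

For $v\in\{0,\varepsilon,2\varepsilon,\dots,1\}$, the *$v$-attack* starts after window $j$. It fakes each ballot with probability $v\mu/r$ until it has caused $f$ complaints, and is truthful afterwards.

Let $h$ be a history up to the end of window $j$ that has positive probability in the quiet run. Say that $v$ is *blocked* at $h$ if, conditionally on $h$, the $v$-attack causes $f$ complaints with probability greater than $1-\varepsilon$. By Lemma 3(1), this conditional probability does not depend on which noisy adversary produced $h$. The value $0$ is never blocked.

Let $V(h)$ be the largest value that is not blocked at $h$. Below, probabilities and expectations of expressions in $V$ and $A_j$ refer to the quiet run.

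*Step 1: blocking is expensive.* Consider the adversary that is truthful until the end of window $j$. It then runs the $(V+\varepsilon)$-attack if $V<1$, and stays truthful otherwise. It causes at most $f$ complaints.

If $V<1$, the attack is blocked, so it causes at least $(1-\varepsilon)f$ complaints in conditional expectation. Each audit during the attack leads to a complaint with probability $(V+\varepsilon)\mu/r$. Hence the conditional expected number of these audits is at least $(1-\varepsilon)fr/((V+\varepsilon)\mu)$. The assumption on $\mathrm{cost}(f)$ gives
$$\mathbb E\left[\frac{\mathbf 1\{V<1\}}{V+\varepsilon}\right]\le\frac K{(1-\varepsilon)r}+o(1). \tag{8}$$

*Step 2: what is not blocked later must be paid for now.* Take a value $v$ with $\Pr[V=v]\ge1/L$, and let
$$q=(1-v+2\varepsilon)\frac mw=(1+o(1))(1-v+2\varepsilon)\,n\mu .$$
Note that $q\to0$. Consider the noisy adversary that is truthful before window $j$, fakes with probability $q$ inside it, and then runs the $v$-attack.

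Let $G$ be the event that window $j$ ends with a complaint-free history $h$ such that $V(h)=v$, and that the attack then causes fewer than $f$ complaints. By Lemma 3(1), the probability of such an $h$ is its probability in the quiet run times $(1-q)^{A_j}$. Since $v$ is not blocked at $h$, Jensen's inequality yields
$$\Pr[G]\ \ge\ \varepsilon\,\mathbb E\big[(1-q)^{A_j}\mathbf 1\{V=v\}\big]\ \ge\ \frac\varepsilon L\,(1-q)^{\mathbb E[A_j\mid V=v]} .$$

On $G$, all $w$ voters of the window cast their ballots. Moreover, the attack lasts until the end of the election, and at least $rN-m$ ballots are cast during it. So, eventually,
$$\widehat S\ \ge\ qw+\frac{v\mu}r(rN-m)\ \ge\ \Big(1+2\varepsilon-\frac\mu r\Big)m\ \ge\ (1+\varepsilon)m .$$
The policy is safe, so Lemma 3(2) gives $\Pr[G]\le2\delta$. Comparing the two bounds on $\Pr[G]$,
$$\mathbb E[A_j\mid V=v]\ \ge\ \frac{L-\ln(2L/\varepsilon)}{-\ln(1-q)}=\frac{(1-o(1))\,L}{(1-v+2\varepsilon)\,n\mu}.$$
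The values $v$ that we skipped have total probability at most $(k+1)/L=o(1)$, and $1/(1-v+2\varepsilon)\le1/(2\varepsilon)$. Therefore
$$a_j\ge\mathbb E\left[\frac1{1-V+2\varepsilon}\right]-o(1). \tag{9}$$

*Step 3: combining the bounds.* Fix $p\in(0,1)$, and take $\varepsilon\le p^2/2$. For every value $v$,
$$\frac{p^2}{1-v+2\varepsilon}+\frac{(1-p)^2\,\mathbf 1\{v<1\}}{v+\varepsilon}\ \ge\ \frac1{1+3\varepsilon}.$$
For $v<1$ this is the Cauchy–Schwarz inequality. For $v=1$, the first term alone is at least 1.

Let $\bar a_j=\liminf a_j$, which is finite by (7) and does not depend on $p$ or $\varepsilon$. Substitute $v=V$, take expectations, and apply (8) and (9). Passing to the limit along the sequence, and then letting $\varepsilon\to0$, we get
$$p^2\,\bar a_j+(1-p)^2\,\frac Kr\ \ge\ 1\qquad\text{for all }p\in(0,1).$$
If $K\le r$, this gives $\bar a_j\ge(2-p)/p$ for all $p$, which is impossible. So $K>r$, and the choice $p=1-r/K$ gives $\bar a_j\ge K/(K-r)$.

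This holds for every window. Hence $K>1-1/n$ and, by (7),
$$\alpha\ \ge\ \frac1n\sum_{i=1}^{n-1}\frac K{K-i/n}.$$
Let $n\to\infty$. We obtain $K\ge1$. For $K=1$ the right-hand side is a harmonic sum and diverges, so $K>1$. The right-hand side then converges to
$$\int_0^1\frac K{K-r}\,dr=K\ln\frac K{K-1}.$$
All the adversaries used above are noisy, so none of them makes a false complaint. ∎

**Proof of Theorem 5.** By Lemma 1(2), for every constant $\ell>0$ we have $\beta(0,\ell L)=\ell L$ and $\beta(m,\ell L)=(1+o(1))m$.

*Ad 1.* Sufficiency follows from Theorem 3. Necessity is Theorem 4 with $f=m$.

*Ad 2.* For $K=e/(e-1)$ we have $\ell=1$. By Theorems 2 and 3, the betting policy satisfies $\mathrm{cost}(f)\le(K+o(1))\,\mathrm{OPT}(f)$, uniformly over $0\le f\le m$. So $\limsup\rho\le e/(e-1)$.

Conversely, suppose that $\rho<c$ along a subsequence, for a constant $c$. By Theorem 2, there are safe policies along it with
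$$\mathrm{cost}(0)\le(c+o(1))\frac L\mu\qquad\text{and}\qquad\mathrm{cost}(m)\le(c+o(1))\frac m\mu .$$
Theorem 4 gives $c>1$ and $c\ge c\ln\frac c{c-1}$. That is, $c\ge e/(e-1)$. ∎
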